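# On the Loss of Model Protection under Client Sampling: One Uplink Identifies a Generic Analytic, Strongly Convex Federation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uploading model increments has been proposed as a built-in protection for federated learning, based on the error of particular linear eavesdroppers. We study arbitrary eavesdroppers on full-batch federated averaging with a small constant step size. The server samples $n<N$ clients per round. The adversary intercepts one client's uplink with any probability $\gamma>0$. It knows $N$, $n$, and when that client is sampled, but none of the objectives.

For generic strongly convex objectives with Hessians bounded and analytic on a strip, we prove that the intercepted messages almost surely determine the update maps of all $N$ clients, up to relabeling and one common translation. For regularized logistic regression with known hyperparameters and enough generic data, the translation is determined too. Finitely many messages then reveal the model and every client's label-signed samples.

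In contrast, full participation with one local step has unbounded worst-case protection. We also show that, if every uplink is tapped, the infinite record determines all missed messages, even for nonconvex analytic objectives with bounded Hessians and bounded iterates. All results are information-theoretic.

## I. Introduction

Federated learning (FL) trains a shared model from updates that clients compute on their own data [2]. Most work on its security asks whether these updates expose the data [3]. The trained model also needs protection from third parties who listen to an uplink. Encryption and secret shifts [6] address this threat, but they require keys or a secret channel. It therefore matters whether the learning algorithm protects the model by itself.

Maity and Chakrabarti [1], building on [4], [5], argued that it does when clients upload increments. Their adversary taps one uplink and intercepts each message with probability $\gamma$. They bound from below the error of a class of linear estimators. The bound has three sources: the initial error, the missed messages, and the drift $\zeta_t$ between the server and the client. The drift persists even when $\gamma=1$, and its estimation is left open [1, Remark 1]. For protection to be a property of the system, however, it must hold against every estimator.

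At first sight the drift cannot be estimated. The adversary sees the server model only through an unknown nonlinear map, so it could hope to learn the dynamics only up to a change of coordinates. We show that client sampling removes this freedom. Let $\delta_t$ indicate that the tapped client is sampled, and let $g_1(x)$ be its increment at the model $x$. Then

$$
n\,\mathbb E[x^s_{t+1}\mid x^s_t=x,\delta_t=1]-(n-1)\,\mathbb E[x^s_{t+1}\mid x^s_t=x,\delta_t=0]=x+g_1(x). \tag{1}
$$

The untapped clients cancel, and the last term is the message itself. We prove that, generically, every decoder consistent with the record satisfies this linear equation, and that its solution is unique up to a constant.

Partial participation is known to weaken secure aggregation [8], [9], but there the attacker is the server and sees the aggregates. The eavesdropper of [7] sees the server's models. Latent switching systems with Gaussian process noise can be identified up to affine maps [10]. Here there is no such noise, and an affine ambiguity would leave the model hidden. Our use of $\delta_t$ resembles nonparametric instrumental-variable regression [11], where uniqueness is usually assumed through a completeness condition.

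Our contributions, all for full-batch local steps with a small constant step size, are the following.

- **One uplink identifies the federation** (Theorem 1). For $n<N$ and generic strongly convex, uniformly analytic objectives, the record determines all update maps up to relabeling and a translation. A causal estimator recovers the models at all intercepted rounds up to one constant vector. For $\gamma=1$ it estimates $\zeta_t$ with vanishing error.
- **Sampling is the cause** (Theorem 2). For $n=N$ and one local step, worst-case protection is unbounded, even for quadratic objectives and a known initial model.
- **Missed messages give no protection if all uplinks are tapped** (Theorem 3). This needs analytic objectives, bounded Hessians and bounded iterates, but neither convexity nor genericity.
- **For logistic regression, a secret initial model does not help** (Theorem 4). With known hyperparameters and enough generic samples, one uplink reveals all label-signed samples in finite time, or at a polynomial rate under Gaussian channel noise.

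We do not claim that the estimators are computationally efficient.

**Notation.** The superscripts $s,c,a$ refer to the server, the tapped client and the adversary, as in [1]. Composition of maps is written as a product. Norms are Euclidean or operator norms, $\prec$ and $\preceq$ are the Loewner orders, and $A^{\otimes k}$ is a tensor power. "Analytic" means real-analytic. Null sets of parameters are Lebesgue null. The classical facts (F1)–(F5) are stated in the Appendix.

## II. Problem Formulation

### A. Federated Learning Architecture

There are $N\ge2$ clients. Client $i$ takes $K$ gradient steps on $f_i:\mathbb R^d\to\mathbb R$. Its update map and increment are

$$\Phi_i=(\mathrm{id}-\eta\nabla f_i)^K,\qquad g_i=\Phi_i-\mathrm{id}.$$

In each round the server draws an independent uniform cohort $S_t$ of $n$ clients and sets

$$x^s_{t+1}=T_{S_t}(x^s_t),\qquad T_S=\frac1n\sum_{i\in S}\Phi_i .$$

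Client 1 is tapped. Let $\mathcal S_1$ be the set of cohorts containing it and $\mathcal S_0$ the set of the others. Put $\delta_t=\mathbf 1\{1\in S_t\}$ and $p=n/N$. When $\delta_t=1$, the client uploads $\xi_t=g_1(x^s_t)$ and sets $x^c_{t+1}=x^s_t+\xi_t$. Otherwise $x^c_{t+1}=x^c_t$. The drift is $\zeta_t=x^s_t-x^c_t$.

Except in Section III-C, we assume

$$\alpha I\preceq\nabla^2f_i\preceq\beta I,\qquad \alpha>0,\qquad K\eta\beta<1. \tag{2}$$

We also assume that $f_i$ is *uniformly analytic*: $\nabla^2 f_i$ extends to a bounded holomorphic function on a strip $\{\|\operatorname{Im}z\|<r\}$.

Call a *federation* $\Phi=(\Phi_1,\dots,\Phi_N)$ *admissible* if every $D\Phi_i$ has such an extension and

$$\sup_{\mathbb R^d}\|D\Phi_i\|<1,\qquad \sup_{\mathbb R^d}\|D\Phi_i-I\|<1 .$$

Our assumptions imply this, with the bounds $(1-\eta\alpha)^K$ and $K\eta\beta$. In an admissible federation, each $g_i$ and $T_S$ is an analytic diffeomorphism of $\mathbb R^d$, by the contraction principle and the inverse function theorem.

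Each $T_S$ is also a contraction, so trajectories are bounded. There is a unique nonempty compact *attractor* $\mathcal A=\bigcup_ST_S(\mathcal A)$. It is the support of the stationary law of $x^s_t$ [18].

### B. Adversary Eavesdropping Model

Let $\mu_t$ be i.i.d. Bernoulli$(\gamma)$, independent of the cohorts, with $0<\gamma\le1$. Round $t$ is *intercepted* if $\delta_t\mu_t=1$. The adversary knows $N$ and $n$, observes every $\delta_t$, and observes $\xi_t$ at intercepted rounds. Its estimate $x^a_t$ may be any measurable function of its observations so far. The *protection* against it is $\limsup_t\mathbb E\|x^c_t-x^a_t\|^2$.

Two federations are *equivalent* if, after relabeling clients $2,\dots,N$, there is a vector $b$ with

$$\Phi'_i(x+b)=\Phi_i(x)+b\quad\text{for all }i,x.$$

Equivalent federations started from $x^s_0$ and $x^s_0+b$ give records with the same law. Without side information, identification up to equivalence is therefore the most that is possible.

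A *type-1 pair* is $(\xi_t,\xi_{t+1})$ with both rounds intercepted. A *type-0 pair* is $(\xi_t,\xi_{t+2})$ with both rounds intercepted and $\delta_{t+1}=0$. For $E\subseteq\mathbb R^d$, let

$$
\begin{aligned}
\Gamma_1(\Phi,E)&=\{(g_1x,\;g_1T_Sx):x\in E,\ S\in\mathcal S_1\},\\
\Gamma_0(\Phi,E)&=\{(g_1x,\;g_1T_RT_Sx):x\in E,\ S\in\mathcal S_1,\ R\in\mathcal S_0\}.
\end{aligned}
$$

We say that $\Phi'$ *fits* a type-$k$ pair if the pair lies in the closed set $\Gamma_k(\Phi',\mathbb R^d)$. Any federation that could have produced the record fits all observed pairs, whatever its initial model and hidden cohorts.

### C. Generic Objectives

Consider a family $f_i(x;\theta_i)$, jointly analytic, with $\theta_i$ in a connected open Euclidean set $\Theta_i$. Put $\Theta=\prod_i\Theta_i$. Each member is uniformly analytic and satisfies (2), with $\alpha,\beta$ locally uniform in $\theta$. For $n<N$, call the family *rich* if:

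- **(R1)** At some $\theta^\circ$, all clients have the same minimizer $x^\circ$, and each $\partial_{\theta_i}\nabla f_i(x^\circ;\theta_i^\circ)$ has rank $d$.
- **(R2)** For some $\theta$ and some composition $T$ of maps $T_R$ with $R\in\mathcal S_0$, the eigenvalues of $DT$ at the fixed point of $T$ are multiplicatively independent. That is, $\prod_j\lambda_j^{k_j}\ne1$ for all $k\in\mathbb Z^d\setminus\{0\}$.

These are conditions on the family. The true parameter need not be near $\theta^\circ$.

*Remark 1.* Any given objectives satisfying our assumptions belong to a rich family, namely

$$f_i(x)+\tfrac12x^\top Q_ix+c_i^\top x,\qquad Q_i=Q_i^\top,\quad \|Q_i\|<\min\{\alpha,\tfrac1{K\eta}-\beta\},\quad c_i\in\mathbb R^d .$$

For (R1), take $Q_i=0$ and $c_i=-\nabla f_i(0)$. For (R2), keep these $c_i$, fix $R\in\mathcal S_0$, and vary one $Q_j$ with $j\in R$. The $K$-th power is a homeomorphism of the positive definite cone, so $DT_R(0)$ covers an open set of symmetric matrices. Taking $f_i=\|x\|^2/(4K\eta)$ gives all quadratics allowed by (2). ∎

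## III. Protection Analysis

### A. One Uplink under Client Sampling

Fix $n<N$ and a rich family. At $(x^\circ,\theta^\circ)$, write $H_i=\nabla^2f_i$ and

$$A_i=D\Phi_i=(I-\eta H_i)^K,\qquad A_S=\frac1n\sum_{i\in S}A_i,$$

$$J_i=\partial_{\theta_i}\Phi_i=-\eta\sum_{k=0}^{K-1}(I-\eta H_i)^k\,\partial_{\theta_i}\nabla f_i .$$

The $A_i$ are symmetric with $0\prec A_i\prec I$, and each $J_i$ has rank $d$.

In the long run the adversary observes only the attractor, which may be a thin Cantor set. Our first lemma shows that this suffices.

**Lemma 1.** *For almost every $\theta$, every analytic function on $\mathbb R^d$ that vanishes on $\mathcal A$ is zero.*

*Proof.* Take $T$ from (R2). It depends only on $\theta_{-1}=(\theta_2,\dots,\theta_N)$. Its fixed point $a\in\mathcal A$ is analytic in $\theta_{-1}$.

Fix $k\ne0$ and multiply $\prod_j\lambda_j^{k_j}-1$ over all orderings of the eigenvalues of $DT(a)$. The result is a symmetric Laurent polynomial in the eigenvalues, so it is analytic in $\theta_{-1}$. It is not identically zero, by (R2). By (F1), the eigenvalues are multiplicatively independent for almost every $\theta_{-1}$.

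Fix $S\in\mathcal S_1$ and put $z=T_S(a)\in\mathcal A$. At $\theta^\circ$ we have $\partial_{\theta_1}z=J_1/n$, so this derivative has rank $d$ for almost every $\theta$. Now fix $\theta_{-1}$ such that the eigenvalues are independent and the rank is $d$ for almost every $\theta_1$.

By (F2), there are holomorphic coordinates $\psi$ centered at $a$ with $\psi_jT=\lambda_j\psi_j$. The formula $\psi_j=\lambda_j^{-k}\psi_jT^k$ extends them analytically to $\mathbb R^d$, where their zero sets are null. The map $\theta_1\mapsto z$ is a submersion almost everywhere. Hence, for almost every $\theta_1$, all $\psi_j(z)$ are nonzero. The coordinates can be chosen measurably in $\theta_{-1}$, so by Fubini's theorem this holds for almost every $\theta$.

Let $F$ vanish on $\mathcal A$, and expand $F=\sum_\nu c_\nu\psi^\nu$ near $a$. For all large $k$,

$$0=F(T^kz)=\sum_\nu c_\nu\,\psi(z)^\nu\,(\lambda^\nu)^k,$$

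with absolute convergence. The numbers $\lambda^\nu$ are distinct and tend to zero. Suppose some $c_\nu\neq0$, and let $r$ be the largest $|\lambda^\nu|$ among such indices. Dividing by $r^k$ shows that a nontrivial finite trigonometric sum with distinct frequencies tends to zero. This is impossible, since its mean square is positive. Thus $F$ vanishes near $a$, and so everywhere. ∎

The client sends nothing when it is not sampled. The maps $T_R$ are therefore seen only inside unlabeled compositions $T_RT_S$. The next lemma cancels the inner factor. Braces denote multisets, with $R\in\mathcal S_0$ and $S\in\mathcal S_1$.

**Lemma 2.** *For almost every $\theta$:*

1. *The maps $T_RT_S$ are pairwise distinct, and hence so are the maps $T_S$.*
2. *If maps $U_R$ satisfy $\{U_RT_S\}=\{T_RT_S\}$, then $\{U_R\}=\{T_R\}$.*

*Proof.* At $\theta^\circ$,

$$\partial_{\theta_j}\,T_RT_S(x^\circ)=\tfrac1n\big(\mathbf 1_{j\in R}\,I+\mathbf 1_{j\in S}\,A_R\big)J_j .$$

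Since $J_j$ has rank $d$, this determines the matrix in parentheses. Its spectrum lies in $\{0\}$, $(0,1)$, $\{1\}$ or $(1,2)$, according to the two indicators. Different pairs $(R,S)$ thus give different analytic functions of $\theta$, and (F1) proves the first claim.

For the second, consider the finitely many words $T_RT_ST_{S'}^{-1}T_{S''}$. Each is analytic in $(x,\theta)$, and they include the maps $T_RT_S$. Discard every $\theta$ at which two words agree for all $x$ without agreeing for all $(x,\theta)$. By (F1), this removes a null set.

At a remaining $\theta$, the hypothesis shows that each $U_R$ equals a word $W_R$ of the form $T_{R'}T_{S'}T_{S''}^{-1}$. By the choice of $\theta$, the identity $\{W_RT_S\}=\{T_RT_S\}$ then holds at every parameter $\tilde\theta$. For a polynomial $F$, put

$$v(x;\tilde\theta)=\sum_R\big[F(W_R(x;\tilde\theta))-F(T_R(x;\tilde\theta))\big].$$

Then

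$$\sum_Sv\big(T_S(x;\tilde\theta);\tilde\theta\big)=0. \tag{3}$$

Suppose $v\not\equiv0$. Expand $v=\sum_\nu v_\nu(x)(\tilde\theta-\theta^\circ)^\nu$ near $(x^\circ,\theta^\circ)$, and choose $v_\nu\not\equiv0$ with $|\nu|$ minimal. The corresponding coefficient of (3) gives $\sum_Sv_\nu(T_S(x;\theta^\circ))=0$.

Write the lowest nonzero Taylor term of $v_\nu$ at $x^\circ$ as a symmetric $k$-tensor $w$. Then $\sum_SA_S^{\otimes k}w=0$. This is impossible, because the matrix is positive definite.

So $v\equiv0$ for every $F$. Hence $\{U_Rx\}=\{T_Rx\}$ for every $x$, and by (F1) one matching works for all $x$. ∎

We now turn to (1). Define

$$P_ku=\frac1{|\mathcal S_k|}\sum_{S\in\mathcal S_k}u\circ T_S,\qquad \mathcal L=nP_1-(n-1)P_0 .$$

Let $\bar\Phi$ be the average of $\Phi_2,\dots,\Phi_N$. Then $nP_1\mathrm{id}=\Phi_1+(n-1)\bar\Phi$ and $P_0\mathrm{id}=\bar\Phi$. Every federation therefore satisfies

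$$\mathcal L\,\mathrm{id}=\Phi_1=\mathrm{id}+g_1, \tag{4}$$

which is (1). For $n>1$ the operator $\mathcal L$ has negative weights, so the maximum principle is unavailable. We instead use the compactness of composition operators on holomorphic functions, an idea from [12].

**Lemma 3.** *For almost every $\theta$, every analytic solution of $\mathcal Lu=u$ on $\mathbb R^d$ is constant.*

*Proof.* It suffices to treat a connected open set $\Theta'\ni\theta^\circ$ with compact closure in $\Theta$. On this closure the $T_S$ have a common contraction factor, and they map some closed ball $B$ centered at $x^\circ$ into itself.

Let $\Omega_r=\{z\in\mathbb C^d:\operatorname{dist}(z,B)<r\}$. The $\Phi_i$ extend holomorphically to a neighborhood of $B\times\overline{\Theta'}$. For small $r$, there is $\rho<1$ with $\|DT_S\|\le\rho$ on $\Omega_r$ for all $\theta\in\overline{\Theta'}$. Consequently,

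$$T_S(\Omega_{r'})\subseteq\Omega_{\rho r'}\qquad(0<r'\le r). \tag{5}$$

For $\theta$ in a small connected complex neighborhood $V$ of $\Theta'$, each $T_S$ still maps $\Omega_r$ into a fixed compact subset of $\Omega_r$.

Let $\mathcal H$ be the Banach space of bounded holomorphic functions on $\Omega_r$, modulo constants. Since $\mathcal L1=1$, the operator $\mathcal L_\theta$ acts on $\mathcal H$. It is compact by Montel's theorem and holomorphic in $\theta\in V$ by Cauchy's estimates.

We claim that $I-\mathcal L_{\theta^\circ}$ is injective on $\mathcal H$. Suppose $\mathcal L_{\theta^\circ}u-u$ is constant and $u$ is not. Let the $k$-tensor $w$, with $k\ge1$, be the lowest nonconstant Taylor term of $u$ at $x^\circ$. All $T_S$ fix $x^\circ$, so

$$\big(n\,\mathbb E_{S\in\mathcal S_1}A_S^{\otimes k}-(n-1)\,\mathbb E_{R\in\mathcal S_0}A_R^{\otimes k}\big)w=w .$$

Proposition 1 in the Appendix shows that this matrix is $\prec I$, a contradiction.

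By (F3), $I-\mathcal L_\theta$ is invertible for almost every $\theta\in\Theta'$. Fix such a $\theta$ and an analytic solution $u$. It is bounded and holomorphic on some $\Omega_{r'}$. By (5), for large $k$ the function $\mathcal L^ku$ extends it to a bounded holomorphic function on $\Omega_r$. The extension solves the same equation, so it is constant. ∎

Call $\theta$ *regular* if the conclusions of Lemmas 1–3 hold. Almost every $\theta$ is regular, and regularity does not depend on $x_0^s$ or $\gamma$.

**Lemma 4.** *Let $\Phi$ have a regular parameter and let $\Phi'$ be any admissible federation. If $\Gamma_k(\Phi,\mathcal A)\subseteq\Gamma_k(\Phi',\mathbb R^d)$ for $k=0,1$, then $\Phi'$ is equivalent to $\Phi$.*

*Proof.* Put $\varphi=(g_1')^{-1}g_1$, and $U_S=\varphi^{-1}T'_S\varphi$ for every cohort $S$. For $S\in\mathcal S_1$, the analytic function

$$\prod_{S'\in\mathcal S_1}\|T_Sx-U_{S'}x\|^2$$

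vanishes on $\mathcal A$. By Lemma 1 and (F1), $T_S=U_{S'}$ for some $S'$. The $T_S$ are distinct, so $\{U_S\}_{\mathcal S_1}=\{T_S\}_{\mathcal S_1}$.

The same argument for type-0 pairs gives $\{U_RU_S\}=\{T_RT_S\}$. Lemma 2 then gives $\{U_R\}_{\mathcal S_0}=\{T_R\}_{\mathcal S_0}$.

It follows that $P_k\varphi$ is the average of $T'_S\varphi$ over $\mathcal S_k$. Applying (4) to $\Phi'$ yields

$$\mathcal L\varphi=\Phi_1'\varphi=\varphi+g_1'\varphi=\varphi+g_1 .$$

Subtracting (4) for $\Phi$ gives $\mathcal L(\varphi-\mathrm{id})=\varphi-\mathrm{id}$. By Lemma 3, $\varphi$ is a translation.

Undo this translation. Then $\Phi'_1=\Phi_1$, and the remaining $N-1$ maps of the two federations have the same multisets of $(n-1)$-fold sums and of $n$-fold sums. By Proposition 2,

$$\{\langle w,\Phi_i'(x)\rangle\}_{i\ge2}=\{\langle w,\Phi_i(x)\rangle\}_{i\ge2}\quad\text{for all }w,x .$$

By (F1), a single relabeling works for all $(w,x)$. ∎

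We can now prove the main result.

**Theorem 1.** *Let $1\le n<N$ and fix a rich family. For almost every $\theta$, every initial model and every $\gamma\in(0,1]$, the following hold almost surely.*

1. *Every admissible federation that fits all observed pairs is equivalent to the true one.*
2. *A causal estimator that uses only $N$, $n$ and the record converges locally uniformly, up to relabeling, to a federation equivalent to the true one. It yields decoders $h_t$ such that*

$$\max_{\tau\le t,\ \tau\text{ intercepted}}\big\|h_t(\xi_\tau)-(x^s_\tau-x_1^*)\big\|\longrightarrow0, \tag{6}$$

*where $x_1^*$ is the minimizer of $f_1$.*

The adversary need not know the family, $\eta$, $K$ or $\gamma$.

*Proof.* Let $\theta$ be regular. Almost surely, every finite word of cohorts occurs with $\mu_t=1$ throughout.

For every $\ell$, a point $x\in\mathcal A$ lies in the image of $\mathcal A$ under some word of length $\ell$. Right after that word occurs, the server model is within $C\rho^\ell$ of $x$. Here $\rho<1$ is a contraction factor and $C$ does not depend on $\ell$. Append to this word the cohorts $(S,S)$ or $(S,R,S)$, with $S\in\mathcal S_1$ and $R\in\mathcal S_0$. This shows that the closure of the observed type-$k$ pairs contains $\Gamma_k(\Phi,\mathcal A)$. Lemma 4 proves the first claim.

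For the second, let $\mathcal C_j$ consist of the admissible federations such that:

- $\Phi_1'(0)=0$ and all $\|\Phi_i'(0)\|\le j$;
- all $\Phi_i'$ and $g_i'$ are $(1-1/j)$-Lipschitz;
- all $D\Phi'_i$ are holomorphic and bounded by $j$ on $\{\|\operatorname{Im}z\|<1/j\}$.

These sets increase with $j$. By Montel's theorem they are compact under locally uniform convergence. On $\mathcal C_j$, the map $(g_1')^{-1}$ is $j$-Lipschitz and depends continuously on $\Phi'$. Fix a dense sequence in each nonempty $\mathcal C_j$.

The *misfit* of a type-1 pair $(y,y')$ is $\min_{S\in\mathcal S_1}\|y'-g_1'T'_S(g_1')^{-1}y\|$, and similarly for type 0. At time $t$, take the least $j$ whose sequence contains a federation with all misfits so far below $1/t$. Output the first such federation, and let $h_t$ be the inverse of its map $g_1'$.

Translate the true federation so that $x_1^*$ becomes $0$, and call the result $\Phi^*$. It lies in some $\mathcal C_{j^*}$ and has zero misfit. Hence all outputs lie in $\mathcal C_{j^*}$.

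Every limit point of the outputs fits all pairs, so it is equivalent to $\Phi^*$. The normalization $\Phi_1'(0)=0$ forces the translation to vanish. Thus the outputs converge to $\Phi^*$ up to relabeling, and $h_t\to g_1^{-1}-x_1^*$ locally uniformly. The messages are bounded, so (6) follows. ∎

By (6), disclosure of the model at a single intercepted round reveals, in the limit, the models at all intercepted rounds. This is what the adversary would have received had the client uploaded its full model.

#### Perfect Eavesdropping: $\gamma=1$

Let $\tau$ be the client's last participation round before $t$. When $\delta_t=1$, we have $\zeta_t=x^s_t-x^s_\tau-\xi_\tau$. By (6), the estimate

$$\zeta^a_t=h_t(\xi_t)-h_t(\xi_\tau)-\xi_\tau$$

has error tending to zero almost surely, with no side information. Under the hypotheses of Theorem 1, this settles the estimation problem of [1, Remark 1].

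Suppose the adversary is also given the client's first local model $x^c_{t_0+1}$. Similar side information is granted in the experiments of [1]. For $t>t_0$, put

$$x^a_t=x^c_{t_0+1}+h_t(\xi_\tau)+\xi_\tau-h_t(\xi_{t_0})-\xi_{t_0},$$

and put $x^a_t=0$ before then. The error tends to zero by (6). It is bounded because $h_t$ is $j^*$-Lipschitz. Hence **the protection is zero**.

*Remark 2.* Some exceptional parameters are unavoidable in Theorem 1. If all clients share a minimizer and training starts there, every message is zero. ∎

*Remark 3.* Analyticity cannot be replaced by $C^\infty$ smoothness. Take $K=1$ and $n\ge2$. Choose $x_0=x^s_0$ so far from the attractor that its open unit ball is never revisited. For small $b$, add to each $f_i$ a linear function times a bump supported in that ball, so that

$$g_1'(x_0+b)=g_1(x_0),\qquad g_i'(x_0+b)=g_i(x_0)-\tfrac{n}{n-1}b\quad(i\ge2).$$

The Hessians change by $O(\|b\|)$. If $\delta_0=1$, the modified run from $x_0+b$ sends the same first message and then merges with the original run. Translate the modified system by $-b$. The two runs now have the same initial model and record, while all later models differ by $b$. ∎

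### B. Full Participation

When $n=N$, the second term of (1) is unavailable and the conclusion reverses.

**Theorem 2.** *Let $n=N$, $K=1$ and $2\eta\beta<1$. Let $x^*$ minimize $\sum_if_i$, and suppose $x_0^s\ne x^*$. For every $s>1$ there are uniformly analytic objectives, satisfying (2) with constants $\alpha/s$ and $2\beta$, that produce the same messages $\xi_t$ from the same initial model. Against any adversary, even one that knows $x^s_0$, one of the two systems has protection at least*

$$\tfrac14(s-1)^2\|x^*-x_0^s\|^2 .$$

*The new objectives are quadratic if the original ones are.*

*Proof.* Let $\varphi(x)=x_0^s+s(x-x_0^s)$, and define

$$\nabla f_1'=(\nabla f_1)\varphi^{-1},\qquad \nabla f_i'=\Big(s\nabla f_i+\tfrac{s-1}{N-1}\nabla f_1\Big)\varphi^{-1}\quad(i\ge2).$$

These are gradient fields with the stated Hessian bounds. Their sum is $s(\sum_i\nabla f_i)\varphi^{-1}$. The new trajectory is therefore $\varphi(x^s_t)$, and client 1 sends the same messages.

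The two client models differ by a vector tending to $(s-1)(x^*-x_0^s)$. The adversary's estimate has the same law in both systems. The bound follows from $\|v\|^2+\|w\|^2\ge\frac12\|v-w\|^2$. ∎

### C. Eavesdropping on All Uplinks

Now let $1\le n\le N$. The adversary sees each cohort and intercepts each uploaded message independently with probability $\gamma>0$. We drop convexity.

A *run* consists of analytic objectives with $(1+\eta\sup\|\nabla^2f_i\|)^K<2$, together with an initial model whose trajectory under the realized cohorts is bounded. The step size condition gives $\sup\|Dg_i\|<1$, so every $T_S$ is an analytic diffeomorphism.

**Theorem 3.** *Almost surely, the cohorts and interception times have the following property. Any two runs that agree on all intercepted messages agree on all messages. In particular, the infinite record determines $x^s_t-x^s_0$ for every $t$.*

For a single map, the underlying recurrence statement is the Noetherian dynamical Mordell–Lang theorem [13], [14]. We extend that approach to random cohorts with an argument from the random ergodic theorem [15].

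*Proof.* Let the letter $\omega_t$ record the cohort and the interceptions of round $t$. The letters are i.i.d. in a finite alphabet $\Sigma$, from which we omit letters of probability zero. Let $\mathbb P$ be the product law on $\Sigma^{\mathbb Z}$, and let $w^{+k}$ denote the shift of a sequence $w$ by $k$. Almost surely, every finite word occurs in $\omega$ with its expected frequency. Fix such an $\omega$.

Given two runs, their joint state $X_t$ stays in a closed ball $B\subset\mathbb R^{2d}$. It obeys $X_{t+1}=\mathsf T_{\omega_t}X_t$ for analytic diffeomorphisms $\mathsf T_a$, $a\in\Sigma$. Fix a client $i$ and put

$$F(x,x')=\|g_i(x)-g_i'(x')\|^2 .$$

There is a letter $a_0$ such that $F(X_t)=0$ whenever $\omega_t=a_0$. We show that $F(X_t)=0$ for all $t$.

Call a common zero set of analytic functions on $\mathbb R^{2d}$ a *variety*. Let $\mathfrak d(E)$ be the limit of $|E\cap[0,k)|/k$ along a fixed nonprincipal ultrafilter. It is finitely additive and shift invariant.

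By (F4), the varieties that are the smallest variety containing some subset of $B$ satisfy the descending chain condition. Among those visited by $X_t$ with positive $\mathfrak d$-density, choose a minimal one, $Z_0$. Its proper subvarieties are visited with density zero, so $Z_0$ is irreducible. Let $\mathcal Z$ be its orbit under the group generated by the $\mathsf T_a$.

For $Z\in\mathcal Z$ and an event $C$ depending on finitely many letters, define

$$m(Z,C)=\inf_Y\ \mathfrak d\{t:X_t\in Z\setminus Y,\ \omega^{+t}\in C\},$$

where $Y$ ranges over proper subvarieties of $Z$. These are closed under finite unions, so $m(Z,\cdot)$ is finitely additive. It is bounded by $\mathbb P$, so it has a density $q_Z$ with values in $[0,1]$.

Finitely many distinct irreducible varieties become disjoint after a proper subvariety is removed from each. Hence $\sum_Z\int q_Z\,d\mathbb P\le1$, and

$$q=(q_Z)_Z\in L^2(\Sigma^{\mathbb Z};\ell^2(\mathcal Z)).$$

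Moreover, $q\neq0$ by the choice of $Z_0$. Shift invariance gives

$$q(w^{+1})=\mathsf U_{w_0}\,q(w)\quad\text{for almost every }w, \tag{7}$$

where $\mathsf U_a$ is the unitary operator induced by $Z\mapsto\mathsf T_aZ$.

Approximate $q$ in $L^2$ by a function of $w_{-\ell},\dots,w_\ell$. Iterating (7) backward $\ell+1$ times gives an equally good approximation that depends only on $(w_j)_{j<0}$. Iterating forward $\ell$ times gives one that depends only on $(w_j)_{j\ge0}$. Thus $q$ is measurable with respect to each of two independent $\sigma$-fields, and so it is constant.

By (7), $q_Z$ is the same positive number for all $Z\in\mathcal Z$. In particular, $m(Z,\{w_0=a_0\})>0$. This forces $F$ to vanish on $Z$, since otherwise $Y=Z\cap\{F=0\}$ would make the infimum zero.

Finally, the union of $\mathcal Z$ contains some $X_t$ and is invariant under all $\mathsf T_a^{\pm1}$. It therefore contains the whole trajectory. ∎

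## IV. Application to Logistic Regression

We return to one tapped uplink and $n<N$. Client $i$ holds $m$ samples and has objective

$$f_i(x)=\frac\alpha2\|x\|^2+\frac1m\sum_{l=1}^m\log\big(1+e^{-\langle a_{il},x\rangle}\big),$$

where $a_{il}$ is a feature vector multiplied by its label $\pm1$. The parameter $\theta=(a_{il})$ lies in a product $\mathcal Q$ of closed unit balls. A *reordering* permutes the samples within clients and permutes clients $2,\dots,N$. Assume

$$\alpha>0,\qquad K\eta(\alpha+\tfrac14)<1,\qquad (N-1)m\ge d. \tag{8}$$

Let $\Theta\supset\mathcal Q$ be a product of slightly larger open balls on which (2) still holds. These objectives are uniformly analytic.

**Lemma 5.** *This family is rich. For almost every $\theta$, any $\theta'\in\Theta$ with an equivalent federation is a reordering of $\theta$.*

*Proof.* Condition (R1) holds at $\theta^\circ=0$, because $\nabla f_i(0)=-\frac1{2m}\sum_la_{il}$.

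For (R2), choose $d$ samples of clients $2,\dots,N$. Let the $k$-th be $s_k$ times the $k$-th coordinate vector, and set all other samples to zero. Let $T$ be the composition of all $T_R$. It acts coordinatewise. Its $k$-th eigenvalue is a positive continuous function of $s_k$ alone, and is strictly smaller for $s_k\ne0$ than for $s_k=0$. The eigenvalues thus fill a box, which contains multiplicatively independent points.

Next, $\Phi_i$ determines $G=\mathrm{id}-\eta\nabla f_i$. Suppose two such maps satisfy $G^K=(G')^K$. They have the same fixed point, which we move to $0$. Their positive definite Jacobians there have the same $K$-th power, so they equal a common matrix $A$.

If $v$ is the lowest nonzero homogeneous term of $G'-G$, the term of that degree in $(G')^K-G^K$ is

$$\sum_{j=0}^{K-1}A^{K-1-j}v(A^jx).$$

In an eigenbasis of $A$, this multiplies each coefficient of $v$ by a positive number. It cannot vanish, so $G=G'$.

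Equivalence therefore means that $\nabla f_i'(x+b)=\nabla f_i(x)$ after relabeling. Both Hessians are even functions, so $\nabla^2f_i$ has period $2b$. The function

$$s\mapsto b^\top\nabla^2f_i(sb)\,b-\alpha\|b\|^2=\frac1{4m}\sum_l\frac{\langle a_{il},b\rangle^2}{\cosh^2(s\langle a_{il},b\rangle/2)}$$

is periodic and tends to zero. Hence $b$ is orthogonal to all samples. For almost every $\theta$ these span $\mathbb R^d$, so $b=0$.

Finally, $\log(1+e^{-s})=\log(2\cosh(s/2))-s/2$, and all Taylor coefficients of $\log\cosh$ of positive even order are nonzero. So $\nabla f_i$ determines $\sum_la_{il}$ and all power sums of the numbers $\langle a_{il},x\rangle^2$. By (F1), $a'_{il}=\pm a_{il}$ after reordering. The samples with flipped signs must sum to zero. For almost every $\theta$, no nonempty set of samples does. ∎

**Theorem 4.** *Assume (8) and $n<N$. The adversary knows the form of the loss and $N,n,m,K,\eta,\alpha$, but no data and no model. For almost every $\theta\in\mathcal Q$, every initial model and every $\gamma>0$:*

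1. *Almost surely, after finitely many rounds the only elements of $\mathcal Q$ that fit the observed pairs are the reorderings of $\theta$. The adversary then knows all label-signed samples, and the exact server and client models at every intercepted round.*
2. *Suppose the adversary's copy of each message carries independent $\mathcal N(0,\sigma^2I)$ noise, and that it knows $\sigma$ and $\gamma$. Then some estimator satisfies*

$$\mathbb E\,\operatorname{dist}(\hat\theta_t,[\theta])^2\le Ct^{-\kappa},$$

*where $[\theta]$ is the set of reorderings and $C,\kappa>0$ depend on the instance but not on $t$. The minimizer of $\sum_if_i$ is recovered at the same rate.*

*Proof.* Take $\theta$ regular and as in Lemma 5.

A parameter $\theta'$ fits a type-1 pair $(y,y')$ exactly when $\prod_{S\in\mathcal S_1}\|y'-g_1'T'_S(g_1')^{-1}y\|^2=0$. This is an analytic equation in $\theta'$, and so is the one for a type-0 pair. By (F4), the decreasing solution sets in $\mathcal Q$ stabilize; compare [23]. By Theorem 1 and Lemma 5, their intersection is $[\theta]$. The models are then given by $x_t^s=g_1^{-1}(\xi_t)$ and $x^c_{t+1}=x^s_t+\xi_t$.

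For the second claim, define $Y_{\tau,k}(u)=e^{\mathrm i\langle u,y\rangle}$ for $u\in\mathbb R^{2d}$ if a noisy type-$k$ pair $y$ starts at round $\tau$. Otherwise put $Y_{\tau,k}=0$. View $Y_\tau=(Y_{\tau,1},Y_{\tau,0})$ in the Hilbert space $L^2(\mathcal N(0,I_{2d}))^2$. Its stationary mean under $\theta'$ is

$$\chi(\theta')=(p\gamma)^2e^{-\sigma^2\|u\|^2/2}\big(\hat\Lambda_1,\,(1-p)\hat\Lambda_0\big).$$

Here $\hat\Lambda_k$ is the characteristic function of the stationary law $\Lambda_k$ of a noiseless type-$k$ pair. The support of this law is $\Gamma_k(\Phi',\mathcal A')$. By Lemmas 4 and 5, the function

$$\Delta(\theta')=\|\chi(\theta')-\chi(\theta)\|^2$$

vanishes exactly on $[\theta]$.

The function $\Delta$ is analytic near $\mathcal Q$. To see this, represent a stationary state as $\lim_\ell T_{S_1}\cdots T_{S_\ell}(0)$. By the construction in Lemma 3, these compositions are holomorphic in $\theta'$ on a fixed complex neighborhood, with values in a fixed compact subset of $\Omega_r$. By Vitali's theorem, so is their limit. Integrating out $u$ expresses $\Delta$ as a linear combination of expectations of Gaussian kernels, evaluated at such uniformly bounded holomorphic functions.

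By (F5), $\operatorname{dist}(\theta',[\theta])^\nu\le C\Delta(\theta')$ on $\mathcal Q$ for some $\nu\ge2$.

Let $\chi_t$ be the average of $Y_0,\dots,Y_{t-2}$. Each $Y_\tau$ is bounded. It depends only on $x^s_\tau$ and the randomness of rounds $\tau$ to $\tau+2$, and it is Lipschitz in $x^s_\tau$. Coupling with a stationary chain driven by the same cohorts gives

$$\big|\mathbb E\langle Y_\tau-\chi(\theta),\,Y_{\tau'}-\chi(\theta)\rangle\big|\le C\rho^{|\tau-\tau'|}.$$

Hence $\mathbb E\|\chi_t-\chi(\theta)\|^2\le C/t$.

Let $\hat\theta_t$ be a measurable minimizer of $\|\chi_t-\chi(\theta')\|$ over $\mathcal Q$. Then $\Delta(\hat\theta_t)\le4\|\chi_t-\chi(\theta)\|^2$. Jensen's inequality gives the claim with $\kappa=2/\nu$. The minimizer of $\sum_if_i$ is Lipschitz on $\mathcal Q$ and invariant under reordering, which proves the last statement. ∎

## V. Conclusion

For generic strongly convex, uniformly analytic objectives, full-batch federated averaging with client sampling hides only a translation and the client labels from an adversary that identifies the system through one uplink. For logistic regression under (8), with known hyperparameters, even the translation is exposed. Under full participation with one local step, the same adversary can face unbounded worst-case error.

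In the sampled setting, any further protection must rest on limits to the adversary's time, precision or computation. Our results do not quantify these limits: the recovery time and the exponent in Theorem 4 are not explicit. The single-uplink problem also remains open for minibatch gradients and for nonconvex objectives.

## Appendix

### A. Classical Facts

**(F1)** The zero set of a nonzero analytic function on a connected open set is null. Hence, if at every point one of finitely many analytic identities holds, then one of them holds everywhere.

**(F2) Poincaré linearization** [19]. Suppose the eigenvalues at a fixed point of a holomorphic map satisfy $0<|\lambda_j|<1$ and $\lambda_j\ne\lambda^\nu$ for all multi-indices with $|\nu|\ge2$. Then the map is locally holomorphically conjugate to its linear part. Multiplicative independence implies this nonresonance condition and makes the eigenvalues distinct.

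**(F3) Analytic Fredholm theorem** [20]. Let $\mathcal L_\theta$ be a holomorphic family of compact operators on a Banach space, with $\theta$ in a connected open set $V\subseteq\mathbb C^k$. If $I-\mathcal L_\theta$ is injective at one point, it is invertible outside a proper analytic subset of $V$. Such a subset meets $\mathbb R^k$ in a null set.

**(F4) Frisch's theorem** [21]. The ring of germs of analytic functions along a compact semianalytic set, such as a product of closed balls, is Noetherian. In particular, decreasing sequences of common zero sets of analytic functions stabilize on that set.

**(F5) Łojasiewicz's inequality** [22]. Let $\Delta$ be analytic on an open set, with nonempty zero set $Z$. On each compact subset there are $C,\nu>0$ with $\operatorname{dist}(\cdot,Z)^\nu\le C|\Delta|$.

### B. Two Auxiliary Results

**Proposition 1.** *Let $n<N$, and let $A_1,\dots,A_N$ be symmetric with $0\prec A_i\prec I$. For every $k\ge1$,*

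$$n\,\mathbb E_{S\in\mathcal S_1}A_S^{\otimes k}-(n-1)\,\mathbb E_{R\in\mathcal S_0}A_R^{\otimes k}\prec I .$$

*Proof.* For $R\in\mathcal S_0$ and $j\in R$, let $R_j$ be $R$ with $j$ replaced by $1$. If $R$ and $j$ are uniform, then $R_j$ is uniform in $\mathcal S_1$. The left side is therefore the average over $R$ of

$$\sum_{j\in R}A_{R_j}^{\otimes k}-(n-1)A_R^{\otimes k}.$$

Put $E_j=(I-A_j)/n\succ0$. Then $0\prec A_{R_j}\prec A_R+E_j$ and $A_R+\sum_{j\in R}E_j=I$. Tensor products of positive definite matrices are positive definite, so $A_{R_j}^{\otimes k}\prec(A_R+E_j)^{\otimes k}$.

Now expand $I=(A_R+\sum_jE_j)^{\otimes k}$ and drop the terms that contain two different $E_j$. This gives

$$I\succeq\sum_{j\in R}(A_R+E_j)^{\otimes k}-(n-1)A_R^{\otimes k}\succ\sum_{j\in R}A_{R_j}^{\otimes k}-(n-1)A_R^{\otimes k}.\qquad∎$$

A multiset is not always determined by its sums of one fixed order. Two consecutive orders do suffice. The proof uses the power-sum method of [16]; see [17] for a survey and for its link to Eulerian numbers.

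**Proposition 2.** *Let $1\le n\le M$. A multiset of $M$ real numbers is determined by the multiset of its $(n-1)$-element sums together with the multiset of its $n$-element sums.*

*Proof.* Let the numbers be $a_i$, with power sums $p_k$. Taking logarithms gives the formal identity

$$\sum_{S\subseteq\{1,\dots,M\}}z^{|S|}e^{t\sum_{i\in S}a_i}=\prod_i(1+ze^{ta_i})=(1+z)^M\exp\Big(\sum_{k\ge1}\frac{p_kt^k}{k!}\sum_{j\ge1}(-1)^{j-1}j^{k-1}z^j\Big).$$

So the $k$-th power sum of the $s$-element sums equals $([z^s]Q_k)\,p_k$ plus a universal polynomial in $p_1,\dots,p_{k-1}$, where

$$Q_k(z)=(1+z)^M\sum_{j\ge1}(-1)^{j-1}j^{k-1}z^j=z(1+z)^{M-k}\,\mathsf E_{k-1}(-z).$$

Here $\mathsf E_0=1$. For $r\ge1$, the Eulerian polynomial $\mathsf E_r$ has degree $r-1$, constant term $1$ and only real roots [24]. For $1\le k\le M$, the polynomial $Q_k$ thus has only real roots, degree at least $M-1$, and a simple root at $0$.

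Suppose its coefficients of $z^{n-1}$ and $z^n$ both vanish. Then the nonzero polynomial $Q_k^{(n-1)}$ has a multiple root at $0$. By Rolle's theorem and a count of roots, a multiple root of the derivative of a real-rooted polynomial is a multiple root of the polynomial itself. Applying this repeatedly makes $0$ a multiple root of $Q_k$, a contradiction.

Hence $p_1,\dots,p_M$ are determined one after another. By Newton's identities, they determine the multiset. ∎
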